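# Efficient Confidence-Based Safety Certificates Lose a Factor of Almost the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based safety filters certify a backup policy against all models in a confidence band of scale $\beta$ by treating the model error as a *hallucinated input*. We ask how much of this scale must be given up if the certificate is to be computed in polynomial time. We show that, unless P = NP, no efficient method loses at most a factor $n^{1-\varepsilon}$ in state dimension $n$. This holds for a linear closed loop with a single hallucinated input, a box constraint and a polynomial horizon. In classical terms, the absolute stability margin of a discrete-time system with one nonlinearity is NP-hard to approximate within $n^{1-\varepsilon}$. Under the exponential time hypothesis, the bound rises to $n/\mathrm{polylog}(n)$. The exponent is optimal, since the circle criterion loses only $O(n)$.

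## I. INTRODUCTION

An agent that learns its own model has to be safe for every model its data leave plausible. Curi, Lederer, Hirche and Krause [1] approach this with a pessimistic value function, in which a hallucinated input [2] selects the worst model in a confidence band. If this function satisfies a drift condition, a one-step filter can supervise any nominal policy. The computational burden thus moves to the value function, which [1] estimates by reinforcement learning. An estimate of a maximum may be too low, so a sound implementation needs a provable upper bound. How conservative this bound must be determines how much of the method survives when computation is limited.

*Related work.* Many robustness problems are hard to solve exactly. These include the nonsingularity of interval matrices [3] and the stability of switched linear systems [4]–[6], for which some variants are undecidable [7], [8]. The closest result on margins is Fu's inapproximability of the real structured singular value [9]. These reductions use many uncertain parameters, or a parameter that enters with high rank. A single hallucinated input is much more restricted, since it switches between two matrices whose difference has rank one. Moreover, the worst-case growth rate of two matrices can be approximated within any fixed factor in polynomial time [10], which might suggest that exact hardness is harmless.

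A second line of work limits particular certificates. Megretski asked whether the circle criterion is tight up to a constant, and both he and Rump gave negative answers using circulant matrices [11], [12]. Polynomial and polytopic Lyapunov functions may need unbounded complexity [13], and O'Shea–Zames–Falb multipliers can fail on stable systems [14]. These results leave open whether some other efficient certificate is nearly exact. We know of no published hardness result for a single rank-one gain whose gap grows with the dimension.

*Our contributions.* We prove that it is NP-hard to distinguish between two situations. In the first, the certificate of [1] holds even after the confidence band is *widened by the factor* $n^{1-\varepsilon}$. In the second, a model in the *original* band violates the constraints within polynomially many steps, with high probability. Unless NP = coNP, unlimited offline training does not help either, as long as the resulting critic can be checked in polynomial time. The proof rests on a system in which hallucination *saturates*: a very weak hallucinated input can do almost everything that a strong one can.

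Section II states the problem. Section III encodes graph coloring with many hallucinated inputs. Section IV reduces their number to one and derives the lower bound, and Section V concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

We write $\|\cdot\|$ for the maximum norm and its induced norm, and number coordinates from $0$. With the backup policy inserted, the system is
$$x_{k+1}=f(x_k)+\omega_k,\qquad x_k\in\mathbb R^n,$$
with i.i.d. noise $\omega_k$ and safe set $\mathcal X_{\rm safe}=\{x:\|x\|<1\}$. As in [1], it is *$K$-step $\delta$-safe* from $x_0$ if $x_0,\dots,x_K\in\mathcal X_{\rm safe}$ with probability at least $1-\delta$. The plausible models are
$$\mathcal M_\beta=\{f:\ |f(x)-Ax|\le\beta\|Cx\|_2\,b\ \text{ element-wise for all }x\},$$
where $b$ is a standard basis vector. Such a band arises when one state equation is learned by Bayesian linear regression. The noise-free hallucinated dynamics are
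$$x_{k+1}=Ax_k+\eta_k\|Cx_k\|_2\,b,\qquad|\eta_k|\le\beta.\tag{1}$$
If $C$ is a single row, we absorb a sign into $\eta_k$ and write $x_{k+1}=A_{\eta_k}x_k$, where $A_\eta=A+\eta\, bC$.

We use the cost $c(x)=\min\{\|x\|,1\}$. The pessimistic value $V(x)$ is the maximum of $\sum_k\gamma^kc(x_k)$ over the trajectories of (1) from $x$. We say that *the certificate holds at* $(\beta,x_0)$ if there are $\gamma\in(0,1)$, a class $\mathcal K$ function $\alpha$ and $\xi<1$ such that $V(x_0)\le\xi$ and
$$\max_{x'}V(x')\le V(x)-\alpha(V(x))\qquad\forall x\in\mathcal X_{\rm safe},\tag{2}$$
where $x'$ ranges over the successors of $x$ under (1). These are the conditions of [1] without noise. Our statements about noisy systems will be proved directly.

**Definition II.1.** A scale $\beta$ is *admissible with constant* $\Gamma$ if $\sum_{k\ge0}\|x_k\|\le\Gamma\|x_0\|$ on all trajectories of (1). The *margin* $\beta^\star$ is the supremum of the admissible scales, or $0$ if there are none.

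Thus $\beta^\star$ is the absolute stability margin for time-varying gains. It is also the threshold for the drift condition.

**Lemma II.1.** Condition (2) holds for some $\gamma$ and $\alpha$ if and only if $\beta$ is admissible. If $\beta$ is admissible with constant $\Gamma$, the certificate holds with $\xi=1/2$ whenever $\|x_0\|\le1/(2\Gamma)$.

*Proof.* Admissibility gives $V(x)\le\Gamma\|x\|$, so $c\ge V/\Gamma$ on $\mathcal X_{\rm safe}$. For $\gamma=1-1/(2\Gamma)$, the Bellman equation yields
$$\max_{x'}V(x')=\frac{V(x)-c(x)}\gamma\le\frac{1-1/\Gamma}{\gamma}V(x)\le\gamma V(x).$$
Hence we can take $\alpha(v)=v/(2\Gamma)$.

Conversely, $V$ is continuous and $V(0)=0$, so $V<1$ on some ball around $0$. Since $V\ge c$, condition (2) applies along all trajectories from this ball and gives $k\,\alpha(V(x_k))\le1$. Therefore $\|x_k\|\le V(x_k)\to0$ uniformly. By homogeneity, a fixed number of steps halves the norm on every trajectory, which implies admissibility. ∎

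**Definition II.2.** A *test* receives rational $(A,b,C,\beta,x_0)$ and a horizon $K$ in unary. It is *sound* if it accepts only when $\beta$ is admissible, or when every $f\in\mathcal M_\beta$ keeps the noise-free trajectory from $x_0$ safe for $K$ steps. It *loses at most* $\rho(n)$ if it accepts whenever the certificate holds at $(\rho(n)\beta,x_0)$.

Soundness is deliberately weak, so that a lower bound covers both tests of the drift condition and tests that establish safety by other means. To bound the loss from below, we solve two sub-problems.

*a) Saturation.* We need a system whose stability encodes a hard problem, with the same answer for all scales between $1/R$ and $1$. Its dimension must be almost linear in $R$.

*b) A single input.* One hallucinated input can serve many coordinates in turn if the state is shifted cyclically. The whole encoding must then be invariant under this shift.

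## III. EXPRESSING GRAPH COLORING THROUGH HALLUCINATED INPUTS

Fix an integer $R\ge2$ and a graph on $\mathbb Z_m$. Adding isolated vertices, we assume that $m\ge3$ is odd. We first restate 3-colorability in shift-invariant form and then build a system from the resulting constraints.

### A. Shift-Invariant Constraints

The following lemma uses Sidon sets, in the spirit of the hardness proofs for circulant graphs in [15]. Let $T=7000m^6$.

**Lemma III.1.** In polynomial time one can construct sets $E_d\subset\{1,\dots,T\}$ with $|E_d|\le9m$, for $d\in\mathbb Z_m$, such that the graph is 3-colorable if and only if there are $p,q:\mathbb Z_m\to\mathbb Z$ with
$$p(s)-q(r)\in E_{r-s}\qquad\forall r,s\in\mathbb Z_m.\tag{3}$$

*Proof.* A *label* is a vertex together with one of three colors. Two labels are *compatible* unless they give different colors to one vertex or the same color to adjacent vertices. Number the labels $X=1,\dots,3m$ and set $z(X)=X+6mX^2\le57m^3$. The sum $z(X)+z(X')$ determines $X+X'$ through its residue modulo $6m$. It then determines $X^2+X'^2$, and hence the unordered pair $\{X,X'\}$.

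With $Q=120m^3$, let $E_d$ consist of all $Qz(X)+z(Y)$ for compatible labels $X,Y$ whose vertices $i,j$ satisfy $i-j=d$. A coloring with labels $X_r$ gives the solution $q(r)=-Qz(X_r)$, $p(s)=z(X_s)$.

Conversely, write a solution as $t(r,s)=p(s)-q(r)=Qz(X(r,s))+z(Y(r,s))$. The identity
$$t(r,s)+t(r',s')=t(r,s')+t(r',s)$$
holds separately for $z(X)$ and $z(Y)$, because $2\max z<Q$. So $z(X)$ is a function of $r$ plus a function of $s$. If neither were constant, some $X(r,s)$ would differ from both $X(r,s')$ and $X(r',s)$, contradicting the uniqueness of pairs. Thus $X$ depends on one argument only, and so does $Y$.

Their vertices differ by $r-s$. They are therefore $(r+a,s+a)$ throughout or $(a-s,a-r)$ throughout, for a constant $a$. In both cases each vertex receives one $X$-label and one $Y$-label, and every $X$-label is compatible with every $Y$-label. The two labelings then coincide and form a proper coloring. ∎

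### B. A System in Which Hallucination Saturates

Set
$$\tau=\frac1{18m^3},\qquad h=\frac1{144m^5},\qquad w=\frac{3R\lceil\log_2R\rceil}h,\qquad\Lambda=13w.$$
Let $L$ be the least power of two with $L\ge4\Lambda T/h$, and set
$$n=mL,\qquad\nu=\frac1{12RLw},\qquad\lambda=\nu h,\qquad\kappa=\frac\lambda{100n}.$$
Then $R\le n=O(m^{17}R\log R)$. For $\varrho=(R-1)/(R+1)$ we also have
$$2\varrho^{w-1}\le\nu.\tag{4}$$
Indeed, with $l=\lceil\log_2R\rceil$, we have $\varrho^{w-1}\le e^{-w/R}=e^{-3l/h}$. On the other hand, $2/\nu\le22464R^3l^2T/h^3\le2^{5l}h^{-6}\le e^{3l/h}$, since $1/h\ge34992$.

The state space consists of the arrays $u:\mathbb Z_m\times\mathbb Z\to\mathbb R$ with $u(r,j+L)=-u(r,j)$. It has dimension $n$. We define
$$(\Delta u)(r,j)=u(r,j+1)-2u(r,j)+u(r,j-1),$$
$$(Du)(r,j)=u(r,j+1)-u(r,j-1),$$
$$(H_0u)(r,j)=\frac1{mL}\sum_{s}\ \sum_{i=-L/2+1}^{L/2}u(s,j+i),$$
$$(H_1u)(r,j)=\frac1{2m}\sum_s\sum_{t\in E_{r-s}}\Big[u\big(s,j-\tfrac L2+\Lambda t+3w\big)-u\big(s,j-\tfrac L2+\Lambda t-3w\big)\Big],$$
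and combine these operators into
$$H=H_0+\tau H_1,\qquad\theta=1+\tau-3h,\qquad M=\Delta+\nu(H-\theta I).$$
Since $\|H_0\|\le1$ and $\|H_1\|\le9m$, both $H-\theta I$ and $H-(\theta+h)I$ have norm at most $3$.

We study $M+\mathrm{diag}(\eta)D$, where $\eta(r,j)$ is $L$-periodic in $j$, so that each coordinate has its own hallucinated input. The part $\Delta+\mathrm{diag}(\eta)D$ generates a random walk with bias $\eta$. Even at bias $1$ it only averages. Yet a bias of $1/R$ suffices to hold each row in the shape of a square wave, with the jump at a chosen position. Random walks amplify small biases in the same way in [16]. The operator $H_1$ then supplies extra gain when the positions solve (3).

### C. Contraction under Strong Hallucination

The *increments* of a row $y=u(r,\cdot)$ are $d(j)=y(j+1)-y(j)$, and we put $\mathrm{var}(y)=\frac12\sum_{j=0}^{L-1}|d(j)|$. Let $\chi_P$ be the antiperiodic square wave that equals $1$ on $(P,P+L]$. An antiperiodic row is determined by its increments, so
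$$y=\tfrac12\sum_{P=0}^{L-1}d(P)\chi_P.\tag{5}$$
Hence $\|y\|\le\mathrm{var}(y)\le L\|y\|$, and $\{y:\mathrm{var}(y)\le1\}$ is the convex hull of the square waves. Define
$$\|u\|_{\rm a}=\frac1m\sum_r\|u(r,\cdot)\|,\qquad\|u\|_{\rm v}=\max_r\mathrm{var}(u(r,\cdot)),$$
$$\|u\|_*=\|u\|_{\rm a}+(\tau-4h)\|u\|_{\rm v}.$$
The last norm satisfies
$$\|u\|/m\le\|u\|_*\le L\|u\|.\tag{6}$$

**Lemma III.2.** If the graph is not 3-colorable, then for all $\eta$ with $\|\eta\|\le1$,
$$\|I+\kappa(M+\mathrm{diag}(\eta)D)\|_*\le1-\kappa\lambda.$$

*Proof.* We first show that
$$\|H_1u\|_{\rm a}\le(1-m^{-2})\|u\|_{\rm v}.\tag{7}$$
By convexity it suffices to treat $u(s,\cdot)=\chi_{P(s)}$. Let $j(r)$ maximize $|(H_1u)(r,\cdot)|$. At this point, the bracket indexed by $(s,t)$ has modulus at most $2$, and it vanishes unless
$$j(r)-L/2+\Lambda t-P(s)\in[-3w,3w]+L\mathbb Z.\tag{8}$$
Since $\Lambda>6w$ and $L>\Lambda T+6w$, at most one $t\in E_{r-s}$ satisfies (8). Each pair $(r,s)$ thus contributes at most $m^{-2}$ to $\|H_1u\|_{\rm a}$.

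Suppose that every pair has such a $t(r,s)$. An alternating sum of four instances of (8) gives
$$\Lambda\big(t(r,s)-t(r,0)-t(0,s)+t(0,0)\big)\in[-12w,12w]+L\mathbb Z.$$
The left side is a multiple of $13w$ of modulus at most $2\Lambda T<L-12w$, so it is zero. Then $p(s)=t(0,s)$ and $q(r)=t(0,0)-t(r,0)$ solve (3), contrary to Lemma III.1. This proves (7).

Next, antiperiodicity gives
$$(H_0u)(r,j+1)-(H_0u)(r,j)=\frac2{mL}\sum_su(s,j+L/2+1).\tag{9}$$
Therefore $\|H_0u\|_{\rm v}\le\|u\|_{\rm a}$. The triangle inequality gives $\|H_0u\|_{\rm a}\le\|u\|_{\rm a}$ and $\|H_1u\|_{\rm v}\le9m\|u\|_{\rm v}$. Since $\tau/m^2=8h$, we obtain
$$\|Hu\|_{\rm a}\le\|u\|_{\rm a}+(\tau-8h)\|u\|_{\rm v},\qquad\|Hu\|_{\rm v}\le\|u\|_{\rm a}+\frac{\|u\|_{\rm v}}{2m^2}.$$
Consequently,
$$\|Hu\|_*\le(1+\tau-4h)\|u\|_{\rm a}+(\tau-4h)\|u\|_{\rm v}\le(\theta-h)\|u\|_*.$$

Finally, let $\kappa'=\kappa/(1-\kappa\nu\theta)\le1/4$ and $B=I+\kappa'(\Delta+\mathrm{diag}(\eta)D)$. The map $B$ takes convex combinations within each row, so it does not increase $\|\cdot\|_{\rm a}$. For the variation we use Harten's argument [17]. With $a_j^\pm=\kappa'(1\pm\eta(r,j))\in[0,1/2]$, the new increments of row $r$ are
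$$(1-a_j^+-a_{j+1}^-)\,d(j)+a_{j+1}^+\,d(j+1)+a_j^-\,d(j-1).$$
All weights are nonnegative, and the three weights of each old increment sum to one. So $B$ does not increase $\|\cdot\|_{\rm v}$ either.

The operator in the lemma equals $(1-\kappa\nu\theta)B+\kappa\nu H$. Its norm is at most $1-\kappa\nu\theta+\kappa\nu(\theta-h)=1-\kappa\lambda$. ∎

The size of $\eta$ entered this proof only through the signs of the weights. This is why the bound holds all the way up to $\|\eta\|=1$.

### D. Growth under Weak Hallucination

For a colorable graph, we construct an array that inputs of size $1/R$ can turn into an eigenvector with eigenvalue $\lambda>0$.

**Lemma III.3.** If the graph is 3-colorable, there is an array $u$ with $0<\|u\|\le2$ such that, element-wise,
$$|(M-\lambda I)u|\le\frac{|Du|}R-\frac\lambda{2R}.\tag{10}$$

*Proof.* Let $p,q$ solve (3), and put $P_s=\Lambda p(s)$ and $J_r=L/2+\Lambda q(r)$.

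We begin with an array $\psi$ of smoothed square waves. Row $s$ has increments proportional to $\varrho^{|j-P_s|}$ for $|j-P_s|<w$, scaled to sum to $2$. These increments are extended antiperiodically, and all others are zero. Then $\|\psi\|=1$, and row $s$ equals $-1$ on $[P_s-L+w,P_s-w]$ and $1$ on $[P_s+w,P_s+L-w]$. Adjacent nonzero increments have ratio $\varrho^{\pm1}$, and $(1-\varrho)/(1+\varrho)=1/R$. The outermost ones have modulus at most $\nu$ by (4). Hence
$$|\Delta\psi|\le|D\psi|/R+\nu.\tag{11}$$

Let $F=(H-(\theta+h)I)\psi$, so that $\|F\|\le3$. We evaluate row $r$ of $F$ on the window $I_r=(J_r-w,J_r+w]$. Because $|J_r-P_r-L/2|\le\Lambda T$, row $r$ of $\psi$ equals $1$ on $I_r$ and at its two neighbors.

For $j\in I_r$, the bracket $(s,t)$ in $(H_1\psi)(r,j)$ reads row $s$ at the points
$$P_s+\Lambda\big(t-p(s)+q(r)\big)+(j-J_r)\pm3w.$$
For $t=p(s)-q(r)$, which lies in $E_{r-s}$, the bracket equals $2$. For any other $t$, both points lie on the same side of $P_s$ at distances between $9w$ and $\Lambda T+4w$, so the bracket vanishes. Thus $(H_1\psi)(r,j)=1$ on $I_r$.

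In the average $(H_0\psi)(r,J_r)$, at most $\Lambda T+2w\le2\Lambda T$ entries of each row differ from $1$. This average therefore lies in $[1-h,1]$. Since $\theta+h=1+\tau-2h$, we conclude with (9) that
$$g_r:=F(r,J_r)\in[h,2h],\qquad|F(r,j)-g_r|\le\frac{2|j-J_r|}L\quad(j\in I_r).\tag{12}$$

We now add a correction that absorbs $g_r$ on $I_r$ and gives the hallucinated input a slope to act on elsewhere. Let row $r$ of $\varphi$ have increments $g_r\min\{J_r-j,w\}$ for $J_r-L+w\le j\le J_r+w$. The two end values are opposite, so this extends antiperiodically. By (5), $\|\varphi\|\le Lhw$. For $u=\psi+\nu\varphi$ we have $0<\|u\|\le2$ and
$$(M-\lambda I)u=\Delta\psi+\nu(\Delta\varphi+F+Z),$$
where $Z=\nu(H-(\theta+h)I)\varphi$ satisfies $\|Z\|\le h/(4R)$. By antiperiodicity, it suffices to check (10) in row $r$ for $J_r-L+w<j\le J_r+w$.

If $j\in I_r$, put $o=|2(J_r-j)+1|\ge\max\{1,|j-J_r|\}$. Here $\Delta\psi=D\psi=0$, $\Delta\varphi=-g_r$ and $|Du|=\nu g_ro\ge\lambda o$. From (12) and $2/L\le h/(4R)$ we get
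$$|(M-\lambda I)u|\le\frac{\lambda o}{2R}\le\frac{|Du|}R-\frac\lambda{2R}.$$

For the remaining $j$, we have $\Delta\varphi=0$, $D\varphi=2g_rw\ge6R$ and $D\psi\ge0$. By (11),
$$|(M-\lambda I)u|\le\frac{D\psi}R+5\nu\le\frac{|Du|}R-\nu,$$
and $\nu\ge\lambda/(2R)$. ∎

A weaker input only requires wider jumps. For a fixed graph, their width is of order $R\log R$, which is the source of the almost linear gap.

## IV. LIMITS OF EFFICIENT SAFETY CERTIFICATION

We now serve all $n$ inputs with a single one and translate the two lemmas into statements about safety. We then derive the lower bound and show that its exponent is optimal.

### A. Reduction to a Single Hallucinated Input

Write $u_i=u(i\bmod m,\,i)$. Since $m$ is odd and $L$ is a power of two, we have $u_{i+n}=-u_i$, and $i=0,\dots,n-1$ represents each pair $(r,j\bmod L)$ once. These coordinates identify the arrays with $\mathbb R^n$ and preserve $\|\cdot\|$.

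The shift $(Su)(r,j)=u(r+1,j+1)$ commutes with $M$ and $D$. It satisfies $(Su)_i=u_{i+1}$, $S^n=-I$ and $Se_0=-e_{n-1}$. We define the model
$$A=S(I+\kappa e_0e_0^\top M),\qquad b=e_{n-1},\qquad C=-\kappa e_0^\top D,\tag{13}$$
for which $A_\eta=S\big(I+\kappa e_0e_0^\top(M+\eta D)\big)$. We also set
$$\Gamma=\frac{4n^2}{\kappa\lambda},\qquad K=2\Gamma^2,\qquad x_0=\frac{e_0}{2\Gamma}.$$
All these data are computable in time polynomial in $m$ and $R$. Their numerators and denominators are bounded by such a polynomial as well.

**Theorem IV.1.** Let $\delta\in(0,1)$, and let the noise satisfy $\mathbf E\|\omega_k\|\le\delta/(8n\Gamma K)$. The model (13) has the following properties.

(a) If the graph is not 3-colorable, the scale $1$ is admissible with constant $\Gamma$, and every $f\in\mathcal M_1$ is $K$-step $\delta$-safe from $x_0$.

(b) If the graph is 3-colorable, the scale $1/R$ is not admissible. Moreover, for some piecewise linear $f\in\mathcal M_{1/R}$, we have $x_K\notin\mathcal X_{\rm safe}$ with probability at least $1-\delta$.

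*Proof.* Along a noise-free trajectory, $v_k=S^{-k}x_k$ satisfies
$$v_{k+1}=v_k+\kappa\big((M+\eta_kD)v_k\big)_k\,e_k,\qquad0\le k<n.\tag{14}$$
Thus $n$ steps update each coordinate once, and $x_n=-v_n$. For $|\eta_k|\le1$ we have $\|M+\eta_kD\|\le4+3\nu\le5$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{k<K}\|\omega_k\|\le\frac1{8n\Gamma}.\tag{15}$$

*Part (a).* Equation (14) gives $\|v_k-v_0\|\le5\kappa\max_{i\le n}\|v_i\|$ for $k\le n$. Hence $\|v_k\|\le2\|v_0\|$ and $\|v_k-v_0\|\le10\kappa\|v_0\|$. It follows that
$$\big\|v_n-\big(I+\kappa(M+\mathrm{diag}(\eta)D)\big)v_0\big\|\le50\kappa^2\|v_0\|.$$
By (6), this error has $*$-norm at most $50\kappa^2n\|v_0\|_*=\frac12\kappa\lambda\|v_0\|_*$. Lemma III.2 gives $\|v_n\|_*\le(1-\kappa\lambda/2)\|v_0\|_*$. Iterating and using (6) again, we find
$$\|A_{\eta_{k-1}}\cdots A_{\eta_0}\|\le2n(1-\kappa\lambda/2)^{\lfloor k/n\rfloor}.\tag{16}$$
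The right side sums to $\Gamma$, which proves admissibility.

A noisy trajectory of any $f\in\mathcal M_1$ satisfies $x_{k+1}=A_{\eta_k}x_k+\omega_k$ for some realized $|\eta_k|\le1$. On the event (15), the bound (16) gives $\|x_k\|\le2n(\|x_0\|+\sum_{i<K}\|\omega_i\|)<1$ for all $k\le K$.

*Part (b).* Take $u$ from Lemma III.3 and let $v_k=u+\kappa\lambda\sum_{i<k}u_ie_i$, so that $\|v_k-u\|\le2\kappa\lambda$. By (10),
$$|\lambda u_k-(Mv_k)_k|\le\frac{|(Dv_k)_k|}R-\frac\lambda{2R}+14\kappa\lambda<\frac{|(Dv_k)_k|}R.\tag{17}$$
So some $|\eta_k|<1/R$ solves $((M+\eta_kD)v_k)_k=\lambda u_k$, and the $v_k$ obey (14). Since $v_n=(1+\kappa\lambda)u$, the product $A_{\eta_{n-1}}\cdots A_{\eta_0}$ has the eigenvalue $-(1+\kappa\lambda)$. Hence $1/R$ is not admissible.

It remains to find a fixed model that fails from the given $x_0$. Let $\ell_n$ be a real left eigenvector for this eigenvalue, and let $\mu=(1+\kappa\lambda)^{1/n}$. Define $\ell_k^\top=\ell_{k+1}^\top A_{\eta_k}/\mu$ for $k=n-1,\dots,0$. Then $\ell_0=-\ell_n$, so we can extend by $\ell_{k+n}=-\ell_k$ and $\eta_{k+n}=\eta_k$. Normalize so that $\max_k\|\ell_k\|_1=1$. The seminorm $U(x)=\max_k|\ell_k^\top x|$ is then at most $\|x\|$.

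Set $f(x)=A_{\eta_k}x$, where $k\ge0$ is the first index attaining $U(x)$. Then $f\in\mathcal M_{1/R}$ and
$$U(f(x))\ge|\ell_{k+1}^\top A_{\eta_k}x|=\mu U(x).$$
From $\|A_{\eta_k}-S\|\le5\kappa$ and $\mu-1\le\kappa$ we get $\|\ell_k^\top-\ell_{k+1}^\top S\|_1\le6\kappa$. Choose $k$ and $0\le i<n$ with $|\ell_k^\top e_i|\ge1/n$. Since $S^ie_i=e_0$ and $\kappa\le1/(12n^2)$,
$$U(e_0)\ge|\ell_{k+i}^\top S^ie_i|\ge\frac1n-6\kappa n\ge\frac1{2n}.$$
On the event (15), the noisy trajectory of $f$ therefore satisfies
$$\|x_K\|\ge U(x_K)\ge\mu^K\Big(U(x_0)-\sum_{k<K}\|\omega_k\|\Big)\ge\frac{\kappa\lambda K/n}{8n\Gamma}=1.\qquad∎$$

The theorem allows zero noise as well as Gaussian noise of inverse polynomial variance. In case (b), the violation is caused by a time-invariant member of the confidence set.

### B. The Loss of Polynomial-Time Tests

**Theorem IV.2.** Fix $\varepsilon\in(0,1)$. The following statements hold even if $C$ is restricted to a single row.

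1. Unless P = NP, no sound polynomial-time test loses at most $n^{1-\varepsilon}$, and no polynomial-time algorithm always returns a number in $[\beta^\star/n^{1-\varepsilon},\beta^\star]$.
2. Unless NP = coNP, the statement about tests also holds for nondeterministic tests, which accept if some witness of polynomial size passes a polynomial-time check.
3. Under the exponential time hypothesis, statement 1 holds with $n/(\log n)^{36}$ in place of $n^{1-\varepsilon}$.

*Proof.* Choose $R=m^{\lceil18/\varepsilon\rceil}$. For large $m$,
$$n^{1-\varepsilon}\le n/R^{\varepsilon}=O(R\log R/m)<R.$$
Run the test on (13) with $\beta=1/R$. If the graph is not 3-colorable, then $n^{1-\varepsilon}\beta<1$ is admissible with constant $\Gamma$. By Lemma II.1, the test must accept. If the graph is 3-colorable, Theorem IV.1(b) with zero noise shows that a sound test must reject. The two cases also have $\beta^\star\ge1$ and $\beta^\star\le1/R$, respectively, so an approximation of the margin separates them too. Since 3-colorability is NP-complete, this proves the first statement. A nondeterministic test would place non-3-colorability in NP, which proves the second.

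For the third, choose $R=2^{\lceil\sqrt m\rceil}$. Then $n/R=O(m^{17.5})=O((\log n)^{35})$, so $n/(\log n)^{36}<R$ for large $m$. The same reduction would decide 3-colorability in time $2^{O(\sqrt m)}$. The exponential time hypothesis excludes time $2^{o(m)}$ for this problem [18]. ∎

The second statement addresses the offline computation in [1]. The witness may be a neural critic with a proof of its drift condition, a sum-of-squares decomposition or an invariant polytope, and the effort spent on finding it is not counted.

**Remark IV.1 (Filters).** The bound also applies to the decisions of a filter. Add an unconstrained, cost-free state $y$ and an action $a\in\{0,1\}$, with noise-free dynamics $x'=f(x)+ay\,x_0$ and $y'=0$. Start from $(x,y)=(0,1)$, with backup action $0$ and nominal action $1$. In case (a), the filter of [1] with exact critic, scale $1$ and $\xi=1/2$ passes the nominal action. In case (b), every filter that is safe on $\mathcal M_{1/R}$ for $K+1$ steps must block it. Unless P = NP, no polynomial-time filter is therefore safe at scale $\beta$ while passing all actions that the exact filter passes at scale $n^{1-\varepsilon}\beta$.

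**Remark IV.2 (Static nonlinearities).** The gap persists for Lur'e systems $x'=Ax+b\,\phi(Cx)$ with a continuous, odd, time-invariant $\phi$ satisfying $|\phi(y)|\le\beta|y|$. Case (a) covers all such $\phi$. In case (b), the strict inequality in (17) survives small changes of $u$. The numbers $(Dv_k)_k$, $0\le k<n$, are pairwise non-proportional linear functions of $u$, since they involve different pairs of coordinates. By avoiding countably many hyperplanes, we can make all values $|Cx_k|$ along the growing trajectory distinct. These values are positive and tend to infinity. Interpolating the gains $\eta_k$ at them gives a continuous function $\eta(\cdot)$ bounded by $1/R$, and $\phi(y)=\eta(|y|)\,y$ reproduces the unbounded trajectory.

### C. Optimality of the Exponent

Let $G(z)=zC(I-zA)^{-1}b$ and $\|G\|_\infty=\max_{|z|=1}\|G(z)\|_2$. The circle criterion, in its small-gain form, states that $\beta$ is admissible if $A$ is Schur stable and $\beta\|G\|_\infty<1$. It can be checked in polynomial time and yields a quadratic Lyapunov function.

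Rump [12] bounded the corresponding gap for circulant matrices linearly in their size, which is the period of the gain. We need a bound in terms of the state dimension. We prove one in the appendix only to show that Theorem IV.2 is tight, and claim no priority for it.

**Proposition IV.1.** If $\beta$ is admissible, then $\beta\|G\|_\infty<4\cdot10^4\,n$. Hence the circle criterion is a sound polynomial-time test that loses at most $4\cdot10^4\,n$.

*Proof.* For each real unit vector $y$, the scale $1$ is admissible for the model with the single row $\beta y^\top C$. Proposition A.1 gives $\beta|y^\top G(z)|\le24000n$ for $|z|=1$. Choosing $y$ parallel to the real part and to the imaginary part of $G(z)$ gives $\beta\|G(z)\|_2\le24000\sqrt2\,n$. The claim on the loss follows from Lemma II.1. ∎

Under the exponential time hypothesis, the worst-case loss of a quadratic critic is thus within a polylogarithmic factor of the best achievable in polynomial time. This upper bound concerns the drift condition. It does not assert that a quadratic critic certifies the same initial states as $V$.

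## V. CONCLUSION

We have shown that efficient implementations of confidence-based safety certificates must, in the worst case, give up a factor of almost the state dimension in the confidence scale. One hallucinated input and a linear nominal model suffice, and the exponent cannot be raised for this model class. If a band around a fixed nominal model shrinks with the square root of the sample size, this loss corresponds to almost $n^2$ times as much data. The hard systems decay slowly, at an inverse polynomial rate, and we have not optimized constants. The lower bound carries over to models with several uncertain state equations, but we do not know whether their optimal loss is larger.

## APPENDIX

Throughout the appendix, $C$ is a single row and the scale $1$ is admissible. Every product of matrices $A_\eta$ with $|\eta|\le1$ then has spectral radius less than one. The function $G$ is a ratio of real polynomials of degree at most $n$ without poles in the closed unit disk, and
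$$\det(I-zA_\eta)=\det(I-zA)\,(1-\eta G(z)).\tag{18}$$

**Lemma A.1.** For every real $t$ and odd $N\ge1$,
$$1+|G(e^{it})|\le N\big(1+|G(e^{iNt})|\big).$$

*Proof.* Consider $x_{k+1}=Ax_k+bw_k$ and $y_k=Cx_k$, with $x_0=0$ and $w_0=1$. For $k\ge1$, choose $w_k=\pm|y_k|$ such that $w_k\cos kt\ge0$. Both sequences are absolutely summable by admissibility, and their generating functions satisfy $Y=GW$. Moreover, $|y_k|\le|w_k|$ and
$$1\le\sum_k|w_k||\cos kt|=\mathrm{Re}\,W(e^{it})\le|W(e^{it})|.$$
Writing $N=2j+1$, we have
$$|e^{iNs}-(-1)^je^{is}|=|(e^{2is})^j-(-1)^j|\le j|e^{2is}+1|=(N-1)|\cos s|.$$
Applying this with $s=kt$ to both generating functions gives
$$|W(e^{iNt})|\le N|W(e^{it})|,\qquad|Y(e^{it})|\le|Y(e^{iNt})|+(N-1)|W(e^{it})|.$$
Substituting $Y=GW$ and dividing by $|W(e^{it})|$ proves the claim. ∎

**Lemma A.2.** Let $\mathcal P_\rho(t)=(1-\rho^2)/|1-\rho e^{it}|^2$. For every integer $q\ge1$ and $0\le\rho<1$,
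$$\frac1{2\pi}\int_0^{2\pi}\sqrt{1+|G(e^{it})|}\;\mathcal P_\rho(qt)\,dt\le2+\frac\pi{\sqrt2}.$$

*Proof.* The polynomial $\Phi(\eta)=\det(I-\rho A_{\eta_q}\cdots A_{\eta_1})$ is positive on $[-1,1]^q$. It is affine in each variable, because $bC$ has rank at most one. Each coefficient is a signed average of the values at the vertices and so has modulus at most $\Phi(0)$. With $g_j=G(\rho^{1/q}e^{2\pi ij/q})$, equation (18) gives
$$\prod_{j=1}^q|1-zg_j|=\frac{|\Phi(z,\dots,z)|}{\Phi(0)}\le(1+|z|)^q\qquad\forall z\in\mathbb C.$$
Jensen's formula yields $\sum_j\log^+(s|g_j|)\le q\log(1+s)$ for $s>0$. Integrating against $s^{-3/2}\,ds$ gives $4\sum_j\sqrt{|g_j|}\le2\pi q$.

By (18), $G$ takes no real value of modulus at least $1$ on the closed disk. Hence $\Psi=\mathrm{Re}\sqrt{1-G}+\mathrm{Re}\sqrt{1+G}$ is harmonic there. Its two summands are nonnegative, and their squares sum to $1+(|1-G|+|1+G|)/2$. Therefore
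$$\sqrt{1+|G|}\le\Psi\le2+\sqrt{2|G|}.$$
The average of the Poisson kernels at the points $\rho^{1/q}e^{2\pi ij/q}$ is $\mathcal P_\rho(qt)$. The integral in the lemma is thus at most $\frac1q\sum_j(2+\sqrt{2|g_j|})\le2+\pi/\sqrt2$. ∎

**Proposition A.1.** It holds that $\|G\|_\infty\le24000n$.

*Proof.* Otherwise $|G(e^{it})|>24000n$ for some $t$, and by continuity we may assume that $t/\pi$ is irrational. By Lemma A.1 and conjugate symmetry, $1+|G|>12000$ at the $2n$ distinct angles $t_j=(2j+1)t$, $-n\le j<n$. Their minimal distance on the circle is $d=\mathrm{dist}(2qt,2\pi\mathbb Z)$ for some $1\le q<2n$.

Consider the $4n$ disjoint open arcs of length $d/2$ adjacent to these angles. The equation $1+|G|=12000$ has at most $2n$ solutions on the circle, since they are zeros of a nonzero trigonometric polynomial of degree at most $n$. Hence $1+|G|>12000$ throughout at least $2n$ of the arcs, whose total length is at least $nd$.

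Every angle $s$ in these arcs satisfies $\mathrm{dist}(2qs,2\pi\mathbb Z)\le(2n-1)d+qd\le a$, where $a=4nd$. We can choose $\rho$ such that $\mathcal P_\rho\ge1/a$ on $[-a,a]$. For $a\ge2$, take $\rho=0$. For $a<2$, take $(1-\rho)/(1+\rho)=a/2$, which gives $\mathcal P_\rho(s)\ge2a/(a^2+s^2)$. Lemma A.2, applied with $2q$, now yields
$$4.3<\frac{\sqrt{12000}}{8\pi}\le2+\frac\pi{\sqrt2}<4.3,$$
a contradiction. ∎
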